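# Optimal learning rates for density level detection with a Gaussian reference measure in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Keywords:** Learning rate; Density level detection; Gaussian measure; Support vector classifier; Minimax lower bound

**Abstract.** This paper determines the minimax rate of density level detection for a Gaussian reference measure on an infinite dimensional Hilbert space, with covariance eigenvalues of order $j^{-\alpha}$. For densities of Hölder smoothness $s$ and $\rho$-exponent $q$, the rate is $(\ln n)^{-q(\alpha s+\min\{s,1\})/2}$. This holds up to constants when $s\le1$ and up to a power of $\ln\ln n$ when $s>1$. The rate is faster, by a power of $\ln n$, than the one given by small ball probabilities. For $s\le1$, the usual support vector classifier with a Gaussian kernel attains it up to a power of $\ln\ln n$. The same tools give the exact minimax order of regression on Gaussian functional inputs for every $s>0$.

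## 1. Introduction

Density level detection (DLD) was recast as a classification problem in [19]. Learning rates for the resulting support vector classifier were derived in [18,6] from bounds on covering numbers. Chen et al. [7] replaced covering numbers by Rademacher averages and allowed inputs from a Hilbert space. Their rate assumes that the approximation error decays polynomially, which leaves two questions. How fast can a level set be learned in infinite dimension, and does the support vector classifier learn it that fast? In this paper we address both for Gaussian reference measures.

We first describe the problem. Let $(H,\|\cdot\|)$ be a separable Hilbert space and $\mu$ a known probability measure on $H$. The sample $T^+=\{x_i\}_{i=1}^n$ is drawn independently from an unknown distribution $Q$ with $dQ=h\,d\mu$. For a given $\rho>0$, the aim is to estimate the set $\{h>\rho\}$. The error of a function $f:H\to\mathbb R$ is
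$$S_h(f)=\mu\big(\{f>0\}\,\triangle\,\{h>\rho\}\big).$$
We write $f_c$ for the function equal to $1$ on $\{h>\rho\}$ and to $-1$ elsewhere.

The method of [19] draws a second sample $T^-=\{x_j'\}_{j=1}^m$ from $\mu$. Let
$$\mathcal E(f)=\frac1{1+\rho}\int(1-f)_+\,dQ+\frac\rho{1+\rho}\int(1+f)_+\,d\mu ,$$
and let $\mathcal E_T(f)$ be the same expression with $Q$ and $\mu$ replaced by the empirical measures of $T^+$ and $T^-$. For a kernel $K$ with reproducing kernel Hilbert space $\mathcal H_K$ and a parameter $\lambda>0$, the support vector classifier is
$$f_T=\arg\min_{f\in\mathcal H_K}\{\mathcal E_T(f)+\lambda\|f\|_K^2\}.\tag{1}$$

In $\mathbb R^d$, rates for level sets are classical [16,21,17], but their exponents vanish as $d\to\infty$. For functional inputs, nonparametric rates are usually expressed through the mass of small balls [9]. Rates of this type are optimal for regression at a fixed point [12], and their metric entropy analogues are optimal for the worst input distribution on a given set [13]. Neither lower bound applies to DLD, where the error is integrated against one fixed measure. For Gaussian kernels on Hilbert spaces, the approximation error is bounded in [10] under a geometric noise assumption.

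The closest results concern Lipschitz functions in $L^2$. Adcock, Griebel and Maier [1] approximate them by Hermite polynomials under a Gaussian measure on a Hilbert space. Adcock, Maier and Parhi [2] give minimax bounds for learning them from noisy data, which leave a gap for polynomially decaying eigenvalues. Bizeul and Klartag [4] obtain entropy and risk bounds for isotropic measures in high finite dimension.

Our analysis has three main ingredients. The first is a dimension-free approximation inequality for Hölder functions of any order. The second is a matching family of random functions whose derivatives are bounded everywhere. The third places Hermite polynomials, after a small modification, in the space of the Gaussian kernel. With these, the Rademacher estimate of [7] is strong enough to give the optimal exponent.

Section 2 states the assumptions and the main results. Section 3 proves the minimax theorem, and Section 4 treats the support vector classifier and regression.

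## 2. Error analysis

We begin with the assumption on the reference measure.

**Definition 1.** A centered Gaussian measure $\mu$ on $H$ has *decay exponent* $\alpha>1$ if its covariance operator has an orthonormal eigenbasis $(e_j)_{j\ge1}$ whose eigenvalues satisfy $c_0^{-1}j^{-\alpha}\le\sigma_j^2\le c_0j^{-\alpha}$ for some $c_0\ge1$.

In $L^2[0,1]$, Brownian motion and the Brownian bridge have $\alpha=2$.

For $s>0$, write $s=r+\vartheta$ with an integer $r\ge0$ and $0<\vartheta\le1$. Let $\|g\|_{C^s}$ be the smallest $A$ such that, for all $x,y\in H$,
$$\|D^ig(x)\|\le A\quad(0\le i\le r),\qquad\|D^rg(x)-D^rg(y)\|\le A\|x-y\|^\vartheta .$$
Here $D^ig$ is the Fréchet derivative, with the operator norm of multilinear forms.

**Definition 2.** The class $\mathcal P=\mathcal P(s,q,A)$ consists of the densities $h$ with respect to $\mu$ such that $\|h\|_{C^s}\le A$ and
$$\mu(\{|h-\rho|\le t\})\le At^q\qquad\text{for all }t>0 .$$

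The last condition is the $\rho$-exponent of [19,7]. We assume throughout that $q>0$ and $q\min\{s,1\}\le1$. For larger $q$, the Gaussian isoperimetric inequality shows that no member of $\mathcal P$ takes values on both sides of $\rho$.

Let $L_h(f)$ be the integral of $|h-\rho|\,d\mu$ over $\{f>0\}\triangle\{h>\rho\}$. Splitting this set at $|h-\rho|=t$ gives
$$S_h(f)\le At^q+L_h(f)/t\qquad(t>0).\tag{2}$$
Let $\pi(y)=\max\{-1,\min\{1,y\}\}$. Replacing $f$ by $\pi(f)$ does not increase $\mathcal E$. Hence, as in [23],
$$L_h(f)\le\int|h-\rho|\,|f_c-\pi(f)|\,d\mu\le(1+\rho)\big(\mathcal E(f)-\mathcal E(f_c)\big),\tag{3}$$
and the second inequality is an equality when $|f|\le1$.

The approximation error is
$$\mathcal D(\lambda)=\inf_{f\in\mathcal H_K}\{\mathcal E(f)-\mathcal E(f_c)+\lambda\|f\|_K^2\}.$$
Put $N=\min\{m,n\}$, and suppose that $K(x,x)\le1$, $\lambda\le1$ and $t\ge1$. By the Rademacher estimate of [3] and [7, Proposition 1], with probability at least $1-e^{-t}$ we have $|\mathcal E(f)-\mathcal E_T(f)|\le C\sqrt{t/(\lambda N)}$ on the whole ball $\|f\|_K\le\lambda^{-1/2}$. This ball contains $f_T$ and the minimizer defining $\mathcal D(\lambda)$. So, with the same probability,
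$$\mathcal E(f_T)-\mathcal E(f_c)\le\mathcal D(\lambda)+C\sqrt{t/(\lambda N)}.\tag{4}$$

We can now state the main results. In all of them $\mu$ has decay exponent $\alpha$, and
$$\kappa=\frac{\alpha s+\min\{s,1\}}2 .$$
The positive constants $c,C$ depend only on $\alpha,c_0,s,q,\rho,A$.

**Theorem 1.** *Let $\mathfrak R_n=\inf_{\hat f}\sup_{h\in\mathcal P}\mathrm E\,S_h(\hat f)$, where $\hat f$ may use $T^+$, the measure $\mu$ and any number of reference samples. There is $A_0=A_0(\alpha,c_0,s,q,\rho)$ such that, for $A\ge A_0$ and all large $n$,*
$$c(\ln n)^{-q\kappa}\le\mathfrak R_n\le\begin{cases}C(\ln n)^{-q\kappa},&s\le1,\\ C(\ln n)^{-q\kappa}(\ln\ln n)^{3q\kappa},&s>1.\end{cases}$$

**Theorem 2.** *Let $s\le1$ and $h\in\mathcal P$. In (1), choose*
$$K(x,y)=\exp\Big(-\frac{\|x-y\|^2}{2\tau}\Big),\qquad\tau=\Big\lfloor\frac{\ln N}{(\ln\ln N)^2}\Big\rfloor^{-\alpha},\qquad\lambda=N^{-1/2}.$$
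*Then, for all large $N$, with probability at least $1-\exp(-N^{1/4})$,*
$$S_h(f_T)\le C(\ln N)^{-q\kappa}(\ln\ln N)^{3q\kappa}.$$

**Theorem 3.** *Suppose we observe $n$ independent pairs $(x_i,y_i)$, where $x_i\sim\mu$ and $y_i-g(x_i)$ is standard normal and independent of $x_i$. For every $s>0$ and all large $n$,*
$$c(\ln n)^{-\kappa}\le\inf_{\hat g}\sup_{\|g\|_{C^s}\le1}\mathrm E\|\hat g-g\|_{L^2(\mu)}\le C(\ln n)^{-\kappa}.$$

The tuning in Theorem 2 uses none of $s$, $q$, $A$ or the basis $(e_j)$. The two samples need not be balanced, since $m\ge n^a$ for any fixed $a>0$ gives the same order as $m=n$.

We next compare the rates with earlier ones. A ball of $\mu$-mass $1/n$ has radius at least of order $(\ln n)^{-(\alpha-1)/2}$. For $s\le1$, the small ball analysis [9,12] therefore gives accuracy $(\ln n)^{-s(\alpha-1)/2}$. Our accuracy $(\ln n)^{-\kappa}$ is smaller by the factor $(\ln n)^{-s}$. For Wiener measure and $s=q=1$, the minimax rate is $(\ln n)^{-3/2}$, whereas small balls suggest $(\ln n)^{-1/2}$. Thus a level set can be located far more precisely than the distance from a typical point to the nearest observation.

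The exponent changes slope at $s=1$. The first derivative contributes $(\alpha+1)/2$, and each further derivative contributes $\alpha/2$. The upper bound of Theorem 3 for $s=1$ is essentially the Hermite approximation of [1]. To our knowledge, the matching lower bound, the rate for $s>1$, and Theorems 1 and 2 are new.

Theorem 1 also shows that the hypothesis $\mathcal D(\lambda)\le c_\beta\lambda^\beta$ of [7] cannot hold uniformly on $\mathcal P$ for any bounded kernel and any $\beta>0$, however large $s$ is. Otherwise (2)–(4) would give a polynomial rate.

We do not know whether the factors $\ln\ln n$ in Theorems 1 and 2 can be removed, or whether (1) attains the optimal exponent for $s>1$. In that range our upper bound uses an explicit series estimator.

## 3. Proof of Theorem 1

Let $k$ be a large integer, and set
$$\tau=k^{-\alpha},\qquad\varepsilon=\sqrt{\tau/k},\qquad\delta=k^{-\kappa}.$$
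Thus $\delta=\varepsilon^s$ for $s\le1$, and $\delta=\tau^{s/2}k^{-1/2}$ for $s\ge1$. Define
$$a_j=\frac{\sigma_j^2}{\sigma_j^2+\tau},\qquad\ell_j=\ln\frac1{a_j},\qquad w_j=\frac{\sigma_j^2\ell_j}k,\qquad b_j=e^{-\ell_j/k}.$$
Using $\ell_j\le\tau/\sigma_j^2$, splitting the sums at $j=k$ and comparing with integrals, we get
$$\sum_ja_j\le\sum_j\ln\frac1{1-a_j}\le Ck,\qquad w_j\le\varepsilon^2,\qquad\sum_jw_j\ell_j^{\,i}\le C_i\tau\quad(i\ge0).\tag{5}$$

Write $\|\cdot\|_p$ for the norm of $L^p(\mu)$. The coordinates $\xi_j=\langle x,e_j\rangle/\sigma_j$ are independent and standard normal under $\mu$. Let $\psi_\nu$ be the orthonormal Hermite polynomials in these coordinates, and give the multi-index $\nu$ the weighted degree $|\nu|=\sum_j\ell_j\nu_j$. Let $V_R$ be the span of $\{\psi_\nu:|\nu|\le R\}$, which is also the span of $\{\xi^\nu:|\nu|\le R\}$. Let $\Pi_R$ be the orthogonal projection onto $V_R$. By (5),
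$$\dim V_R\le\sum_\nu e^{R-|\nu|}=e^R\prod_j(1-a_j)^{-1}\le e^{R+Ck}.\tag{6}$$

Let $X,X'$ be independent with law $\mu$, with coordinates $X_j,X_j'$ in the basis $(e_j)$. Put
$$X^{(t)}=\sum_j\Big(b_j^tX_j+\sqrt{1-b_j^{2t}}\,X_j'\Big)e_j,\qquad P_tF(x)=\mathrm E[F(X^{(t)})\mid X=x],\qquad U=I-P_1 .$$
Mehler's formula gives $P_t\psi_\nu=e^{-t|\nu|/k}\psi_\nu$. Comparing Hermite coefficients, for every integer $M\ge1$,
$$\|(I-\Pi_k)g\|_2\le2^M\|U^Mg\|_2,\qquad\|(I-\Pi_R)(I-U^M)g\|_2\le Me^{-R/k}\|g\|_2 .\tag{7}$$

For a map $F$ from $H$ to a separable Hilbert space, let $\partial_jF$ be its derivative along $e_j$. Let $\nabla_wF=(\sqrt{w_j}\,\partial_jF)_j$, with the $\ell^2$ norm. A Lipschitz map $F$ is Gâteaux differentiable $\mu$-almost everywhere [14]. The first lemma is the rotation argument of Maurey and Pisier [15], with one angle for each coordinate.

**Lemma 1.** *If $F$ is Lipschitz, $p\ge2$ and $t\ge0$, then*
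$$\|F-P_tF\|_p\le\big(\mathrm E|F(X)-F(X^{(t)})|^p\big)^{1/p}\le\sqrt{2pt}\,\|\nabla_wF\|_p .$$

**Proof.** The first inequality is Jensen's. Choose $\omega_j\in[0,\pi/2]$ with $\cos\omega_j=b_j^t$. Since $\cos\omega\le e^{-\omega^2/2}$ on this interval, $\omega_j^2\le2t\ell_j/k$. The curve
$$Y_\theta=\sum_j\big(\cos(\theta\omega_j)X_j+\sin(\theta\omega_j)X_j'\big)e_j,\qquad0\le\theta\le1,$$
joins $X$ to $X^{(t)}$. For each $\theta$, $Y_\theta$ has law $\mu$ and is independent of $\dot Y_\theta$. The coordinates of $\dot Y_\theta$ are independent, with variances $\omega_j^2\sigma_j^2\le2tw_j$.

Given $Y_\theta$, the vector $DF(Y_\theta)\dot Y_\theta$ is therefore centered Gaussian, with second moment at most $2t|\nabla_wF(Y_\theta)|^2$. The $L^p$ norm of a centered Gaussian vector in a Hilbert space is at most $\sqrt p$ times its $L^2$ norm. It remains to apply Minkowski's inequality to
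$$F(X^{(t)})-F(X)=\int_0^1DF(Y_\theta)\dot Y_\theta\,d\theta.\qquad\square$$

The following approximation inequality produces the exponent $\kappa$.

**Proposition 1.** *There is an integer $M=M(s,\alpha)$ such that, for $\|g\|_{C^s}\le1$ and $p\ge2$,*
$$\|U^Mg\|_p\le Cp^{s/2}\delta .$$
*If $s\le1$, then $M=1$, and the same bound holds for $(\mathrm E|g(X)-g(X^{(1)})|^p)^{1/p}$.*

**Proof.** Let $s\le1$ and $\eta=\sqrt p\,\varepsilon$. The function $g_\eta(x)=\inf_y\{g(y)+\eta^{s-1}\|x-y\|\}$ is $\eta^{s-1}$-Lipschitz, and $|g-g_\eta|\le\eta^s$. By (5), $|\nabla_wg_\eta|\le\varepsilon\eta^{s-1}$. Lemma 1 gives
$$\big(\mathrm E|g(X)-g(X^{(1)})|^p\big)^{1/p}\le2\eta^s+\sqrt{2p}\,\varepsilon\eta^{s-1}\le4p^{s/2}\delta .$$

Now let $s=r+\vartheta$ with $r\ge1$, and put $F_i=\nabla_w^ig$ for $0\le i\le r$. For an $r$-linear form $B$, summing first over $j_1$ with Bessel's inequality and then using (5) gives
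$$\sum_{j_1,\dots,j_r}w_{j_1}\cdots w_{j_r}B(e_{j_1},\dots,e_{j_r})^2\le\varepsilon^2(C\tau)^{r-1}\|B\|^2 .$$
Hence $|F_r(x)-F_r(y)|\le C\varepsilon\tau^{(r-1)/2}\|x-y\|^\vartheta$. The Gaussian vector $X-X^{(1)}$ has second moment $2\sum_j(1-b_j)\sigma_j^2\le2\sum_jw_j\le C\tau$. Therefore
$$\|UF_r\|_p\le C\varepsilon\tau^{(r-1)/2}(p\tau)^{\vartheta/2}=Cp^{\vartheta/2}\delta.\tag{8}$$

For $i<r$, the map $F_i$ is continuously differentiable, with derivative bounded by $C$. Since $\partial_jP_1=b_jP_1\partial_j$, for every integer $L\ge1$ we have
$$\partial_jU^{2L}F_i=\sum_{l=0}^{2L}\binom{2L}l(1-b_j)^lP_1^lU^{2L-l}\partial_jF_i .$$
Multiply by $\sqrt{w_j}$ and take the norm in $L^p(\ell^2)$. The operators $P_1$ and $U$ have norms at most $1$ and $2$. So the terms with $l\le L$ contribute at most $C_L\|U^LF_{i+1}\|_p$. By (5), the terms with $l>L$ are pointwise at most
$$C_L\Big(\sum_jw_j(\ell_j/k)^{2L}\Big)^{1/2}\le C_Lk^{-L}.$$
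Applying Lemma 1 to $U^{2L}F_i$, we obtain
$$\|U^{2L+1}F_i\|_p\le C_L\sqrt p\,\big(\|U^LF_{i+1}\|_p+k^{-L}\big).$$
Set $M_r=\lceil\kappa\rceil$ and $M_i=2M_{i+1}+1$. Starting from (8), downward induction gives $\|U^{M_i}F_i\|_p\le Cp^{(s-i)/2}\delta$. Take $M=M_0$. □

From now on let
$$R=(1+q)\kappa\,k\ln k,\qquad\zeta=C_1(\ln k)^{s/2}\delta,$$
so that $e^{-R/k}=\delta^{1+q}$. If $C_1$ is large enough, Markov's inequality with $p=R/k$ shows that every $h\in\mathcal P$ satisfies
$$\mu(\{|U^Mh|>\zeta\})\le\delta^{1+q},\tag{9}$$
and, when $s\le1$,
$$\mathrm P\big(|h(X)-h(X^{(1)})|>\zeta\big)\le\delta^{1+q}.\tag{10}$$

For $s\le1$, the factors $\ln k$ can be avoided by approximating the level set at several scales at once. Let $J=\lceil\log_2(1/\varepsilon)\rceil$. Given $v_0,\dots,v_J\in V_k$ with rational Hermite coefficients, define $f(x)$ as the sign of $v_i(x)$ for the largest $i$ with $|v_i(x)|>1/2$. Put $f(x)=-1$ if there is no such $i$. Let $\mathcal C_k$ be the countable class of these classifiers.

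**Lemma 2.** *If $s\le1$ and $h\in\mathcal P$, then some $f\in\mathcal C_k$ has $L_h(f)\le C\delta^{1+q}$.*

**Proof.** If $\{h=\rho\}$ is empty, then $f_c$ is constant and belongs to $\mathcal C_k$. Otherwise let $d(x)=f_c(x)\operatorname{dist}(x,\{h=\rho\})$. This function is $1$-Lipschitz, and $|h-\rho|\le A|d|^s$. Since $sq\le1$,
$$m_i:=\mu(\{|d|\le2^i\varepsilon\})\le C2^i\delta^q .$$

Put $F_i=\pi(d/(2^i\varepsilon))$. Then $|\nabla_wF_i|\le2^{-i}$, and $\nabla_wF_i=0$ where $|d|>2^i\varepsilon$. Lemma 1 and (7) give
$$\|F_i-P_iF_i\|_4^4\le Ci^216^{-i}m_i,$$
$$\|(I-\Pi_k)P_iF_i\|_2^2\le e^{-2i}\|(I-\Pi_k)F_i\|_2^2\le Ce^{-2i}4^{-i}m_i .$$
Choose $v_i$ with rational coefficients within $2^{-i}\delta^{q/2}$ of $\Pi_kP_iF_i$ in $L^2$. By Markov's inequality, the set $B_i=\{|F_i-v_i|>1/4\}$ has measure at most $C4^{-i}\delta^q$.

Let $f$ be the classifier defined by these $v_i$, and suppose that $f(x)\ne f_c(x)$. Let $i$ be the largest index with $x\in B_i$, with $i=-1$ if there is none. If $i<J$, then $|d(x)|\le2^{i+1}\varepsilon$. Indeed, otherwise $|v_{i+1}(x)|\ge3/4$, so $f(x)$ is decided by an index $i'>i$. Since $x\notin B_{i'}$, the numbers $v_{i'}(x)$ and $d(x)$ then have the same sign, a contradiction.

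Hence $|h(x)-\rho|\le C2^i\delta$. This also holds for $i=J$, because $h$ is bounded. Summing over $i$,
$$L_h(f)\le C\delta m_0+C\sum_{i=0}^J2^i\delta\,\mu(B_i)\le C\delta^{1+q}.\qquad\square$$

We turn to the lower bound. Let $\gamma_k$ be the standard Gaussian measure on $\mathbb R^k$. At a typical point, the derivatives of the random field used below have norm $O(\sqrt k)$. We must cut out the points where they are larger, using a cutoff whose derivatives are bounded independently of $k$. To do so we adapt Gács's hierarchical decomposition of a sparse random set, in the form presented in [8].

**Proposition 2.** *For all large $k$ there is a family $\mathcal F_k$ of at least $\exp(e^{k/3})$ smooth functions on $\mathbb R^k$ such that*
$$\max_{0\le i\le r+1}\sup_x\|D^if(x)\|\le C\sqrt k,\qquad\int|\pi(f)-\pi(f')|\,d\gamma_k\ge c$$
*for all distinct $f,f'\in\mathcal F_k$. The constants depend only on $r$.*

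**Proof.** *Step 1: the field.* With independent standard normal variables $G_\nu$, let
$$F(x)=e^{-|x|^2/2}\sum_{\nu\in\mathbb N_0^k}G_\nu\frac{x^\nu}{\sqrt{\nu!}} .$$
This field is almost surely smooth and has covariance $e^{-|x-y|^2/2}$. Differentiating the covariance gives
$$\big|\operatorname{Cov}\big(D^iF(x)[u_1,\dots,u_i],\,D^{i'}F(y)[u_1',\dots,u_{i'}']\big)\big|\le Ce^{-|x-y|^2/4}\tag{11}$$
for $i,i'\le r+2$ and all directions in the unit ball, with $C$ independent of $k$. Define
$$\mathcal M(z)=\max_{0\le i\le r+1}\sup_{|x-z|\le1}\|D^iF(x)\|.$$
For each $i$, the supremum is that of a Gaussian process, in absolute value, on a product of $i+1$ unit balls of $\mathbb R^k$. By (11), the process has bounded variance, and its canonical metric is at most $C$ times the Euclidean one. Dudley's entropy bound [5] gives $\mathrm E\mathcal M(z)\le C\sqrt k$.

*Step 2: the bad points are sparse.* Fix a maximal $1$-separated set $Z\subset\mathbb R^k$. A ball of radius $y\ge1$ contains at most $(3y)^k$ of its points. Put $R_l=25^l$. For a large constant $\Theta$, let
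$$E_0=\{z\in Z:\mathcal M(z)>\Theta\sqrt k\},$$
$$E_{l+1}=\{z\in E_l:\ R_l<|z-z'|\le6R_l\text{ for some }z'\in E_l\}.$$

For $z\in Z$, call $\{z\}$ a $0$-tree with root $z$. An $(l+1)$-tree with root $z$ is the union of two $l$-trees with roots $z,z'\in Z$ such that $R_l<|z-z'|\le6R_l$. By induction, each $z\in E_l$ is the root of an $l$-tree contained in $E_0$.

Let $n_l$ be the largest number of $l$-trees with a given root. Then $n_0=1$ and $n_{l+1}\le(18R_l)^kn_l^2$, so
$$\ln n_l\le k2^l\sum_{i\ge0}2^{-i-1}\ln(18R_i)\le Ck2^l.$$

An $l$-tree lies within $6\sum_{i<l}R_i<R_l/4$ of its root. Hence the two halves of an $(l+1)$-tree are more than $R_l/2$ apart. It follows that an $l$-tree $\mathcal T$ has $2^l$ points. Moreover, seen from any one of them, the others fall into groups of $2^i$ points at distance more than $R_i/2$, for $0\le i<l$.

For a fixed $\mathcal T$, the sum $\sum_{z\in\mathcal T}\mathcal M(z)$ is the supremum of a centered Gaussian process. Its mean is at most $C2^l\sqrt k$. By (11), the variances of the process are at most
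$$C2^l\Big(1+\sum_{i\ge0}2^ie^{-(R_i/2-2)_+^2/4}\Big)\le C2^l .$$
Gaussian concentration [5] gives $\mathrm P(\mathcal T\subset E_0)\le\exp(-c(\Theta-C)^2k2^l)$. Taking a union over trees, we can fix $\Theta$ so that $\mathrm P(z\in E_l)\le e^{-10k2^l}$ for all $z$ and $l$. Then, for every $x$,
$$\sum_{l\ge0}\mathrm P\big(\operatorname{dist}(x,E_l)\le4R_l\big)\le\sum_{l\ge0}(12R_l)^ke^{-10k2^l}\le e^{-k}.\tag{12}$$
By the Borel–Cantelli lemma, almost surely $\operatorname{dist}(0,E_l)>4R_l$ for all large $l$. In particular, $\bigcap_lE_l=\emptyset$.

*Step 3: the cutoff.* Let $Z_l$ be a maximal subset of $E_l\setminus E_{l+1}$ whose mutual distances exceed $R_l$. By the definition of $E_{l+1}$, these distances exceed $6R_l$. Fix a smooth $\phi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,4]$ and equals $1$ on $[9,\infty)$. Put
$$\chi_l(x)=\prod_{z\in Z_l}\phi\big(|x-z|^2/R_l^2\big),\qquad\chi=\prod_{l\ge0}\chi_l,\qquad f=\chi F .$$
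By Step 2, the products are almost surely locally finite.

The balls of radius $3R_l$ about the points of $Z_l$ are disjoint, so $\|D^i\chi_l\|\le C/R_l$ for $1\le i\le r+1$. The norm $\sum_{i=0}^{r+1}\sup_x\|D^i(\cdot)\|/i!$ is submultiplicative. Its value at $\chi$ is thus at most $\prod_l(1+C/R_l)\le C$.

Given $x$, choose $z\in Z$ with $|x-z|\le1$. If $z\notin E_0$, Leibniz's rule gives $\|D^if(x)\|\le C\Theta\sqrt k$ for $i\le r+1$. Otherwise $z\in E_l\setminus E_{l+1}$ for some $l$. Then $x$ is within $R_l+1\le2R_l$ of $Z_l$, so $f$ and all its derivatives vanish at $x$. This proves the derivative bound. Also, (12) gives $\mathrm E\,\gamma_k(\{f\ne F\})\le e^{-k}$.

*Step 4: separation.* Let $F'$ be an independent copy of $F$, and let $Y=\int|\pi(F)-\pi(F')|\,d\gamma_k$. Its mean is an absolute constant $c_1>0$.

The linear map from coefficients in $\ell^2$ to the field in $L^2(\gamma_k)$ has squared norm equal to the norm of the covariance operator. This is at most the Hilbert–Schmidt norm
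$$\Big(\iint e^{-|x-y|^2}\,d\gamma_k(x)\,d\gamma_k(y)\Big)^{1/2}=5^{-k/4}.$$
So $Y$ is a $\sqrt2\,5^{-k/8}$-Lipschitz function of the Gaussian coefficients. By Gaussian concentration,
$$\mathrm P(Y\le c_1/2)\le\exp(-c_1^25^{k/4}/16).$$

Take $2\lceil\exp(e^{k/3})\rceil$ independent copies of $F$. Since $5^{1/4}>e^{1/3}$, with probability tending to one every pair has $Y>c_1/2$. By Markov's inequality, with probability tending to one at least half of the copies have $\gamma_k(\{f\ne F\})\le c_1/16$. The corresponding functions $f$ form the required family, with $c=c_1/4$. □

Put $s_0=\min\{s,1\}$ and $\eta=\delta^{1/s_0}=\tau^{\max\{s,1\}/2}k^{-1/2}$. For $f\in\mathcal F_k$, define $\tilde f(x)=f(\xi_3,\dots,\xi_{k+2})$ on $H$. Then $\|D^i\tilde f\|\le C\sqrt k\,\tau^{-i/2}$ for $i\le r+1$, and so
$$\|D^r\tilde f(x)-D^r\tilde f(y)\|\le C\sqrt k\,\tau^{-r/2}\min\{1,\|x-y\|/\sqrt\tau\}.$$
Consequently,
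$$\|\eta\tilde f\|_{C^{\max\{s,1\}}}\le C,\qquad\sup|\eta\tilde f|\le C\sqrt\tau.\tag{13}$$

**Lemma 3.** *There is $A_0$, independent of $k$, such that for all large $k$ the class $\mathcal P(s,q,A_0)$ contains densities $h_f$, $f\in\mathcal F_k$, with*
$$\mu\big(\{h_f>\rho\}\triangle\{h_{f'}>\rho\}\big)\ge c\delta^q\qquad(f\ne f').$$

**Proof.** The constants in this proof do not depend on $A$. Let $\Phi$ be the standard normal distribution function, and put $\Lambda(y)=\operatorname{sign}(y)|y|^{s_0}$. Choose $\beta_\pm>0$ with
$$0<\rho-\Lambda(\beta_-)<1<\rho+\Lambda(\beta_+),$$
and let $\Gamma=(\beta_++\beta_-)\Phi-\beta_-$. Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$, to $e^{-1/y}$ for small $y>0$, and to $1$ on $[1,\infty)$. Define $y_*$ by $1-\Phi(y_*)=\delta^q$, so that $y_*\to\infty$ and $y_*\le C\sqrt{\ln k}$. For a shift $y$, put
$$g_f=\Psi(y_*-\xi_1)\,\Gamma(\xi_1-y)+\eta\big(2\Phi(\xi_2)-1+\tilde f\big),\qquad h_f=\rho+\Lambda(g_f).$$

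By (13), the second summand of $g_f$ is $O(\sqrt\tau)$ uniformly. Hence $h_f>0$ for large $k$. As $k\to\infty$, $\int h_f\,d\mu$ tends to $\rho+\mathrm E\Lambda(\Gamma(\xi_1-y))$, uniformly in $f$. For a large constant $y_0$, this limit exceeds $1$ at $y=-y_0$ and is below $1$ at $y=y_0$. By continuity, some $y=y_f\in[-y_0,y_0]$ makes $h_f$ a density. Also, (13) gives $\|h_f\|_{C^s}\le C$.

Let $q_0=qs_0\le1$, so that $\eta^{q_0}=\delta^q$. To verify the $\rho$-exponent, it suffices to show that $\mu(\{|g_f|\le t\})\le Ct^{q_0}$ for $t\le t_0:=\min\{\beta_-,\beta_+,1\}/4$.

First consider the region $\xi_1\le y_*-1$, and fix the other coordinates. The event $|g_f|\le t$ confines $\Gamma(\xi_1-y)$ to an interval of length $2t$ inside $[-2t_0,2t_0]$. It therefore confines $\xi_1$ to an interval of length $Ct$, and has probability at most $Ct^{q_0}$.

Next consider the region $\xi_1>y_*-1$, where $\Gamma(\xi_1-y)\ge\beta_+/2$. We use the bound
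$$1-\Phi(y_*-u)\le e^{(y_*+1)u}\eta^{q_0}\qquad(0\le u\le1).$$
If $t\ge\sqrt\eta$, the whole region has measure at most $\eta^{q_0/2}\le t^{q_0}$ for large $k$. If $t<\sqrt\eta$, then $|g_f|\le t$ forces $\Psi(y_*-\xi_1)\le Ck^{-1/2}$. This implies $\xi_1\ge y_*-C/\ln k$, an event of probability at most $C\eta^{q_0}$. Moreover, $2\Phi(\xi_2)-1$ is uniform on $[-1,1]$. Given all coordinates except $\xi_2$, the event $|g_f|\le t$ thus has probability at most $\min\{1,t/\eta\}\le(t/\eta)^{q_0}$. The product of the two bounds is $Ct^{q_0}$.

Finally, on $\{\xi_1\ge y_*\}$ the inequality $h_f>\rho$ reads $2\Phi(\xi_2)-1>-\tilde f$. The symmetric difference therefore has measure at least
$$\frac{\delta^q}2\int|\pi(f)-\pi(f')|\,d\gamma_k\ge c\delta^q.\qquad\square$$

**Proof of Theorem 1.** *Lower bound.* Take $k=\lceil6\ln n\rceil$, so that $\ln|\mathcal F_k|\ge n^2$. Under $h_f$, the law of $T^+$ has Kullback–Leibler divergence at most $n\ln A_0$ from $\mu^n$. The reference sample carries no information about $f$. By Fano's inequality [22], every rule for identifying $f$ has average error probability at least
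$$1-\frac{n\ln A_0+\ln2}{n^2}\ge\frac12 .$$
Apply this to the rule that selects the level set nearest to $\{\hat f>0\}$. Lemma 3 gives $\mathfrak R_n\ge c\delta^q\ge c(\ln n)^{-q\kappa}$.

*Upper bound for $s\le1$.* A member of $\mathcal C_k$ is a fixed Boolean function of $2(J+1)$ sets of the form $\{v>0\}$ with $v\in V_k$. By (6) and Sauer's lemma, $\mathcal C_k$ has VC dimension at most $e^{Ck}$. Take $k=\lfloor c\ln n\rfloor$, with $c$ so small that this is at most $\sqrt n$.

Let $Q_n$ be the empirical measure of $T^+$. Following the excess mass method [16], let $\hat f$ maximize $Q_n(\{f>0\})-\rho\mu(\{f>0\})$ over $\mathcal C_k$, up to $1/n$. The population version of this criterion is a constant minus $L_h(f)$. Over a class of VC dimension $V$, the expected uniform deviation of $Q_n$ from $Q$ is at most $C\sqrt{V/n}$ [5]. With Lemma 2,
$$\mathrm EL_h(\hat f)\le C\delta^{1+q}+Cn^{-1/4}\le C\delta^{1+q}.$$
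Now (2) with $t=\delta$ gives $\mathrm ES_h(\hat f)\le C\delta^q\le C(\ln n)^{-q\kappa}$.

*Upper bound for $s>1$.* Take $k=\lfloor\ln n/(\ln\ln n)^2\rfloor$. Since $s/2\le\kappa$,
$$e^{Ck\ln k}=n^{o(1)},\qquad\zeta\le C(\ln n)^{-\kappa}(\ln\ln n)^{3\kappa}.\tag{14}$$
Define
$$\hat h=\sum_{|\nu|\le R}\Big(1-\big(1-e^{-|\nu|/k}\big)^M\Big)\Big(\frac1n\sum_{i=1}^n\psi_\nu(x_i)\Big)\psi_\nu .$$
Its mean is $\Pi_R(I-U^M)h$, and each coefficient has variance at most $A/n$. By (6), (7) and (14),
$$\mathrm E\|\hat h-(I-U^M)h\|_2^2\le\frac{A\dim V_R}n+M^2A^2\delta^{2+2q}\le C\delta^{2+2q}.$$
A point misclassified by $\hat h-\rho$ satisfies $|\hat h-h|\ge|h-\rho|$. Hence, by (9) and Markov's inequality,
$$\mathrm ES_h(\hat h-\rho)\le A(2\zeta)^q+\delta^{1+q}+C\delta^{2+2q}/\zeta^2\le C\zeta^q .$$
Together with (14), this completes the proof. □

## 4. Proofs of Theorems 2 and 3

We keep the notation of Section 3, and let $K(x,y)=\exp(-\|x-y\|^2/(2\tau))$. The next lemma moves the polynomials of $V_R$ into $\mathcal H_K$ by one common multiplier.

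**Lemma 4.** *There is $\chi:H\to[0,1]$ with $\int(1-\chi)\,d\mu\le C\delta^{1+q}$ such that, for every $v\in V_R$,*
$$\chi v\in\mathcal H_K,\qquad\|\chi v\|_K\le e^{Ck\ln k}\|v\|_2 .$$

**Proof.** Let $W=\frac12\sum_ja_j\xi_j^2$, which is finite on all of $H$. For a polynomial $u$, completing the square in each coordinate gives
$$\int K(x,y)u(y)\,d\mu(y)=\prod_j(1-a_j)^{1/2}\;e^{-W(x)}\,\mathcal Gu(x).\tag{15}$$
Here $\mathcal Gu=\mathrm E\,u\big((a_j\xi_j+\sqrt{1-a_j}\,\xi_j')_j\big)$, and the expectation is over independent standard normal $\xi_j'$. The left side of (15) belongs to $\mathcal H_K$ and has norm at most $\|u\|_2$.

Let $\beta_j=a_j(1-a_j)$ and $\mathcal B=\frac12\sum_j\beta_j\,\partial^2/\partial\xi_j^2$. In one coordinate, $\mathcal G$ maps the Hermite generating function $e^{z\xi-z^2/2}$ to $e^{-a(1-a)z^2/2}e^{az\xi-a^2z^2/2}$. Hence $\mathcal G=P_ke^{-\mathcal B}$ on polynomials.

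Let $R'>0$ and $u=\sum_\nu u_\nu\psi_\nu\in V_{R'}$. The coefficient of $\psi_\nu$ in $2\mathcal Bu$ is
$$\sum_j\beta_j\sqrt{(\nu_j+1)(\nu_j+2)}\;u_{\nu+2\mathbf 1_j},$$
where $\mathbf 1_j$ is the $j$th unit multi-index. It vanishes unless $|\nu|\le R'$. Since $\beta_j\le\min\{a_j,\ell_j\}$, the Cauchy–Schwarz inequality and (5) bound its square by
$$(R'+Ck)\sum_j\beta_j(\nu_j+2)u_{\nu+2\mathbf 1_j}^2 .$$
Summing over $\nu$ gives $\|2\mathcal Bu\|_2^2\le(R'+Ck)R'\|u\|_2^2$. So $\mathcal G^{-1}=e^{\mathcal B}P_k^{-1}$ maps $V_{R'}$ to itself, with norm at most $e^{2R'+Ck}$. By (15) and (5),
$$\|e^{-W}u\|_K\le e^{2R'+Ck}\|u\|_2\qquad(u\in V_{R'}).\tag{16}$$

It remains to cancel the factor $e^{-W}$. Since $\sum_{j>j_0}a_j\le Ck^\alpha j_0^{1-\alpha}$, there is $j_0\le k^C$ with $\sum_{j>j_0}a_j\le\delta^{1+q}$. Put $W_0=\frac12\sum_{j\le j_0}a_j\xi_j^2$ and
$$\chi=e^{-W}\sum_{i=0}^L\frac{W_0^i}{i!},\qquad L=\lceil C_2k\rceil .$$
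Then $0\le\chi\le1$ and
$$1-\chi\le(W-W_0)+(2/3)^Le^{W_0/2}.$$
Also $\int e^{W_0/2}d\mu\le\prod_j(1-a_j/2)^{-1/2}\le e^{Ck}$. The bound on $\int(1-\chi)\,d\mu$ follows when $C_2$ is large enough.

For $j\le j_0$ we have $\ell_j\le C\ln k$. So $u=v\sum_{i\le L}W_0^i/i!$ belongs to $V_{R'}$ with $R'\le Ck\ln k$. Since $\ell_j\ge c\tau$ for all $j$, the members of $V_{R'}$ have ordinary degree at most $k^C$. By the Hermite recurrence, multiplication by $\xi_j$ increases the $L^2$ norm of a polynomial of degree $d$ by a factor of at most $2\sqrt{d+1}$. Each of the $L$ multiplications by $W_0$ thus costs at most $k^C$, and $\|u\|_2\le e^{Ck\ln k}\|v\|_2$. Finally $\chi v=e^{-W}u$, so (16) gives the claim. □

We now bound the approximation error. Smoothing the Bayes classifier is the approach of [20], and truncating the Hermite expansion of a noise-stable classifier is that of [11]. Here the smoothing keeps the function within $[-1,1]$, which the hinge loss requires. The truncation allows the smoothing scale $\varepsilon$ to be $\sqrt k$ times smaller than the kernel width.

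**Proposition 3.** *If $s\le1$ and $h\in\mathcal P$, then $\mathcal D(\lambda)\le C\zeta^{1+q}+\lambda e^{Ck\ln k}$.*

**Proof.** Let $F=P_1f_c$, so that $|F|\le1$. If $f_c(X)\ne f_c(X^{(1)})$, then $|h(X)-\rho|\le|h(X)-h(X^{(1)})|$. By the equality case of (3) and by (10),
$$\begin{aligned}(1+\rho)\big(\mathcal E(F)-\mathcal E(f_c)\big)&=2\,\mathrm E\Big[|h(X)-\rho|\,\mathbf 1\{f_c(X)\ne f_c(X^{(1)})\}\Big]\\&\le2A\zeta^{1+q}+2(A+\rho)\delta^{1+q}.\end{aligned}$$

Put $f^*=\chi\,\Pi_RF$. Lemma 4 gives $\|f^*\|_K\le e^{Ck\ln k}$. By Lemma 4 and (7) with $M=1$,
$$\|f^*-F\|_1\le\|(I-\Pi_R)F\|_2+\int(1-\chi)\,d\mu\le C\delta^{1+q}.$$
Since $h$ is bounded, $\mathcal E$ is Lipschitz on $L^1(\mu)$. Using $f^*$ in the definition of $\mathcal D(\lambda)$ proves the result. □

**Proof of Theorem 2.** Take $k=\lfloor\ln N/(\ln\ln N)^2\rfloor$, so that (14) holds with $N$ in place of $n$. Apply (4) with $t=N^{1/4}$, together with Proposition 3. With probability at least $1-\exp(-N^{1/4})$,
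$$\mathcal E(f_T)-\mathcal E(f_c)\le C\zeta^{1+q}+N^{-1/2+o(1)}+CN^{-1/8}\le C\zeta^{1+q}.$$
By (3), and (2) with $t=\zeta$, we get $S_h(f_T)\le C\zeta^q$. The result follows from (14). □

**Proof of Theorem 3.** For the upper bound, take $k=\lfloor c\ln n\rfloor$ with $c$ so small that $\dim V_k\le\sqrt n$. Let
$$\hat g=\sum_{|\nu|\le k}\Big(\frac1n\sum_{i=1}^ny_i\psi_\nu(x_i)\Big)\psi_\nu .$$
Then $\mathrm E\|\hat g-\Pi_kg\|_2^2\le2n^{-1/2}$. By (7) and Proposition 1 with $p=2$,
$$\|g-\Pi_kg\|_2\le C\delta\le C(\ln n)^{-\kappa}.$$

For the lower bound, take $k=\lceil6\ln n\rceil$. For $f\in\mathcal F_k$, use the regression function $c\delta\tilde f$ if $s\ge1$, and $c\delta\,\pi(\tilde f)$ if $s<1$. For small $c$, these functions have $C^s$ norm at most $1$. In the first case this is (13). In the second case it holds because $\pi(\tilde f)$ is bounded by $1$ and is $C/\varepsilon$-Lipschitz.

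By Proposition 2, their mutual distances in $L^2(\mu)$ are at least $c\delta$. Each law of the sample has Kullback–Leibler divergence at most $n/2$ from the law under $g=0$, while $\ln|\mathcal F_k|\ge n^2$. Fano's inequality gives a minimax risk of at least $c\delta\ge c(\ln n)^{-\kappa}$. □
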